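\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{keywords}{\par\medskip\noindent\textbf{Keywords: }}{\par\medskip}

\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bcq}{\mathbf Q}
\newcommand{\bcy}{\mathbf Y}
\newcommand{\bcz}{\mathbf Z}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\balpha}{\bm\alpha}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\blambda}{\bm\lambda}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bDelta}{\bm\Delta}
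\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}

\title{A Dimension-Counting Proof of Identifiability for the Endogeneity-Aware Cognitive Diagnostic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cognitive diagnostic models explain item responses through binary latent attributes, and their parameters can be interpreted only if the response distribution determines them. Huang, Ouyang and Kang gave conditions for strict and generic identifiability of an endogeneity-aware model (EACDM) for ordinal responses. Their proofs import the main step from the theory of restricted latent class models. We give a short, self-contained proof of both results. A dimension count for one indefinite bilinear form identifies the distribution of the vector of linear predictors, and sorting its support identifies the intercepts, the loadings, and the $Q$-matrix. The argument uses no tensor uniqueness theorem, no eigenvectors, and no case analysis of the competing $Q$-matrix. Its only nonelementary input, needed for the generic result alone, is that a nonzero real analytic function vanishes only on a null set. The same proof gives strict identifiability under a weaker condition, which can be read from the $Q$-matrix.
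\end{abstract}

\begin{keywords}
Cognitive diagnostic model; Identifiability; Ordinal response; $Q$-matrix; Subset sums.
\end{keywords}

\section{Introduction}

Clinical questionnaires often cover several domains, such as the motor and non-motor symptoms of Parkinson's disease. For such data, \citet{huang2026} introduced the endogeneity-aware cognitive diagnostic model (EACDM). Each domain has its own binary attributes, a $Q$-matrix records which items measure them, and the attributes of one domain are regressed on those of the other. The main theoretical result of that paper, its Propositions~1 and~2, is that the $Q$-matrix and all continuous parameters are identifiable, strictly under one condition and generically under another.

Identifiability of cognitive diagnostic models (CDMs) has been studied for binary responses \citep{xu2017,xushang2018,guxu2021}, for ordinal responses \citep{culpepper2019}, and with covariates \citep{ouyangxu2022}. A standard method, due to \citet{allman2009}, splits the items into three groups and applies the tensor uniqueness theorem of \citet{kruskal1977}. This recovers the latent classes without their labels, and a second argument must then match the classes to attribute profiles. Recent work covers main-effect models \citep{leegu2025a} and more general response models \citep{leegu2025b,zhang2026}. \citet{gu2025} avoids Kruskal's theorem by examining ranks of unfolded tensors, with the graph rather than the continuous parameters as the target. For unstructured mixtures of binary product distributions, \citet{gordonschulman2021} record a sufficient condition due to \citet{gordon2021}: after any one item is deleted, two disjoint item sets of full rank remain. It parallels the row-deletion condition of \citet{anderson1956} in factor analysis.

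The proofs in \citet{huang2026} are brief because they take their main step from this literature. The class-specific response probabilities, together with their attribute labels, come from \citet{xu2017}, \citet{xushang2018} and \citet{culpepper2019} in the strict case, and from \citet{guxu2021} in the generic case. A complete verification therefore includes the proofs of those results and their adaptation to the EACDM.

We replace this chain by a direct argument with three parts. First, we place the latent classes of two competing models in one finite set, with weights of opposite signs. A dimension count shows that a certain space of functions on this set is closed under multiplication and is its own orthogonal complement, which forces the two mixtures to coincide. This is the main new step. Second, the linear predictors are translated subset sums of the nonnegative loading columns, so sorting them recovers the columns. Third, a single product formula verifies the required rank condition in both the strict and the generic case.

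Section~\ref{sec:setup} recalls the model and states the results. Section~\ref{sec:comparison} compares the argument with earlier ones and credits its ingredients, and Section~\ref{sec:discussion} describes its limits. The complete proofs follow in the Supplementary Material.

\section{Model Setup}
\label{sec:setup}

The model and the numbering of the conditions are those of \citet{huang2026}.

\subsection{Measurement Model for Ordinal Responses}

A subject has a latent profile $\balpha\in\cC=\{0,1\}^K$ and gives responses $\bcy=(Y_1,\ldots,Y_J)^\top$, with $Y_j\in\{0,\ldots,M_j-1\}$ and $M_j\ge2$. The vector of linear predictors at profile $\ba$ is
\[
\bmu(\ba)=\bbeta_0+\bDelta\ba\in\mathbb R^J .
\]
The loading matrix $\bDelta=(\delta_{jk})$ is nonnegative, and the binary matrix $\bcq=(q_{jk})$ is its support: $q_{jk}=1$ exactly when $\delta_{jk}>0$. In that case item $j$ \emph{requires} attribute $k$. An item is \emph{pure} if it requires exactly one attribute. Given the profile and the covariates, the responses are independent, and $Y_j$ arises from cutting a $N(\mu_j(\balpha),1)$ variable at $0,1,\ldots,M_j-2$. We use only the first threshold, through
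\begin{equation}
\label{eq:f}
f_j(\ba)=\Pr(Y_j\ge1\mid\balpha=\ba)=\Phi\{\mu_j(\ba)\},
\end{equation}
where $\Phi$ is the standard normal distribution function.

\subsection{Structural Model for the Latent Attributes}

The profile consists of an endogenous block $\balpha^{(1)}$ of length $K_1$ and an exogenous block $\balpha^{(2)}$ of length $K_2=K-K_1$. The items fall into two known groups, one for each block, so that $\bcq=\operatorname{diag}(\bcq_1,\bcq_2)$. The exogenous block has distribution $\bpi^{(2)}$. Given $\balpha^{(2)}$ and a covariate vector $\bcz$ that includes an intercept, the endogenous attributes are independent, with
\begin{equation}
\label{eq:logit}
\operatorname{logit}\Pr\bigl(\alpha^{(1)}_k=1\mid\balpha^{(2)},\bcz\bigr)
=\blambda_k^\top\bcz+\bgamma_k^\top\balpha^{(2)},\qquad k=1,\ldots,K_1 .
\end{equation}
We write $\vartheta=(\bbeta_0,\bcq,\bDelta,\bpi^{(2)},\bgamma,\blambda)$ for the full parameter and $\bcz_1,\ldots,\bcz_N$ for the covariate vectors of the subjects.

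\subsection{Identifiability Conditions}

Relabeling the attributes within each block does not change the distribution of $\bcy$. Identifiability is the converse statement.

\begin{definition}
A parameter $\vartheta$ is identifiable if every parameter $\bar\vartheta$ that gives the same distribution of $\bcy$ at each of $\bcz_1,\ldots,\bcz_N$ equals $\vartheta$ after the attributes are relabeled within blocks. Identifiability is strict if it holds at every $\vartheta$ satisfying the stated conditions. It is generic if, for each admissible $\bcq$, it holds outside a Lebesgue null set of the continuous parameters.
\end{definition}

The competitor $\bar\vartheta$ has the same dimensions $K_1,K_2$ and the same two item groups. Its $Q$-matrix blocks and its profile distribution are arbitrary. The following conditions concern $\vartheta$ and the covariates.
\begin{enumerate}[leftmargin=1.5cm]
\item[$(A2)$] All entries of $\bgamma$, $\blambda$ and $\bcz_1,\ldots,\bcz_N$ are finite.
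\item[$(A3)$] The matrix $(\bcz_1,\ldots,\bcz_N)^\top$ has linearly independent columns.
\item[$(A4)$] Every entry of $\bpi^{(2)}$ is positive.
\end{enumerate}
\citet{huang2026} also assume a parameter count $(A1)$, which we do not need.

\begin{proposition}[Strict Identifiability]
\label{prop:strict}
Under $(A2)$--$(A4)$, the EACDM is strictly identifiable if the following holds for $d=1,2$.
\begin{enumerate}[leftmargin=1.5cm]
\item[$(A5)$] The rows of $\bcq_d$ can be arranged into two copies of $\mathbf I_{K_d}$ and a remainder $\bcq_d^*$. Any two distinct profiles of block $d$ give different response distributions for some item of $\bcq_d^*$.
\end{enumerate}
The conclusion persists if the second sentence of $(A5)$ is replaced by the weaker requirement that $\bcq_d^*$ have no zero column.
\end{proposition}

\begin{proposition}[Generic Identifiability]
\label{prop:generic}
Under $(A2)$--$(A4)$, the EACDM is generically identifiable if the following holds for $d=1,2$.
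\begin{enumerate}[leftmargin=1.5cm]
\item[$(A5')$] The rows of $\bcq_d$ can be arranged into two $K_d\times K_d$ matrices $\bcq_d^{[1]}$ and $\bcq_d^{[2]}$ with unit diagonals and a remainder $\bcq_d^*$ with no zero column.
\end{enumerate}
\end{proposition}

Both propositions follow from one condition. For a set $S$ of items put $f_S=\prod_{j\in S}f_j$, with $f_\emptyset=1$. Call an item set $\cI$ \emph{spanning} if every real function on $\cC$ is a linear combination of the $f_S$ with $S\subseteq\cI$. The condition is the following.
\begin{enumerate}[leftmargin=1.5cm]
\item[$(D)$] The items can be partitioned into two spanning sets $\cA$ and $\cB$ such that $\cA\setminus\{j\}$ is still spanning for every $j\in\cA$.
\end{enumerate}
Lemmas~\ref{lem:count} and~\ref{lem:sort} of the Supplementary Material derive identifiability from $(D)$. We then check that $(D)$ holds everywhere under $(A5)$ and almost everywhere under $(A5')$.

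\section{Comparison with Existing Proofs}
\label{sec:comparison}

\subsection{Recovery of the Latent Classes}

The three-group method needs two item groups of full rank, a third group that separates every pair of classes, and Kruskal's theorem. In this setting the theorem can be replaced by Jennrich's simultaneous diagonalization \citep{harshman1970}. One then inverts a moment matrix, uses the third group to show that the common eigenvectors are unique, fixes their scales, and solves for the other factors. Lemma~\ref{lem:count} has none of these steps. It rests on the formula for the dimension of an orthogonal complement, and it identifies all item probabilities and class weights at once. Since there is no third group, there is also no separation property to verify in the generic case.

The lemma is not a restatement of Kruskal's criterion. Consider one block with two attributes and five binary items, whose loading rows are $(1,0)$, $(0,1)$, $(1,0)$, $(0,1)$ and $(1,1)$. Condition~$(D)$ holds by the proof of Proposition~\ref{prop:strict}. With four classes, Kruskal's criterion requires three Kruskal ranks that sum to at least $10$. Every split of five items into three nonempty groups leaves some item alone, and each item here has the same response probability in two of the classes. The sum is therefore at most $4+4+1$.

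The closest antecedent of Lemma~\ref{lem:count} is the deletion condition of \citet{gordon2021}, of which $(D)$ is a variant with deletions from one set only. The products $f_S$ are the rows of the $T$-matrix of \citet{xu2017} and of the Hadamard extension of \citet{gordonschulman2021}, who also study subspaces invariant under coordinatewise multiplication. Pooling two decompositions into one vanishing sum is a familiar device \citep{lovitz2023}. What we add is the proof through a self-orthogonal algebra, which we have not found in this literature.

\subsection{Recovery of the Attributes and Rank Conditions}

\citet{leegu2025b} and \citet{zhang2026} recover the attributes from the pattern of equalities among class-specific response distributions. They treat more general response models than ours. Their arguments use that each item distinguishes all configurations of its required attributes, and that no column of $\bcq$ dominates another. The first property can fail under $(A5)$ and the second under $(A5')$. In an additive model with nonnegative loadings, this analysis can be replaced by the recursion~\eqref{eq:greedy}. It is the classical greedy recovery of positive numbers from their subset sums, used in source separation by \citet{behr2017}, and applied here to vectors in lexicographic order.

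The remaining ingredients are known, and we prove them for completeness. The rank fact given by~\eqref{eq:product} is a version of the triangular rank lemma of \citet{leegu2025b}. Proving generic full rank from a single example follows \citet{allman2009}. The final recovery of $(\bpi^{(2)},\bgamma,\blambda)$ is that of \citet{huang2026}.

\section{Discussion}
\label{sec:discussion}

The argument has three limits. First, although the dimension count does not use the form of the $f_j$, the sorting step needs additive predictors with nonnegative loadings, so it does not cover interaction effects. Second, the count needs every true profile to have positive probability and the competitor to have at most $2^K$ classes. Attribute hierarchies and overfitted models would require further work. Third, the conditions are sufficient only, and the proof gives no bound on estimation error.

\section*{Supplementary Material}
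\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Main proofs of identifiability}

Throughout, $\vartheta$ satisfies $(A2)$--$(A4)$, so every profile has positive probability at every $\bcz_i$. The parameter $\bar\vartheta$ gives the same distribution of $\bcy$ at each $\bcz_i$, and a bar marks any quantity computed under $\bar\vartheta$.

\begin{lemma}
\label{lem:count}
If $\vartheta$ satisfies $(D)$, then at each $\bcz_i$ the random vectors $\bmu(\balpha)$ and $\bar\bmu(\bar\balpha)$ have the same distribution.
\end{lemma}

\begin{proof}
Let $p$ and $\bar p$ be the two profile distributions at $\bcz_i$. Let $\Omega$ be the disjoint union of $\cC$ and a copy $\bar\cC$ of the support of $\bar p$. Extend each $f_j$ to $\Omega$ by letting it equal $\bar f_j$ on $\bar\cC$. For real functions $g,h$ on $\Omega$, put
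\[
\langle g,h\rangle=\sum_{\ba\in\cC}p(\ba)g(\ba)h(\ba)-\sum_{\ba\in\bar\cC}\bar p(\ba)g(\ba)h(\ba).
\]
This bilinear form is diagonal with nonzero weights, so $\dim V^\perp=|\Omega|-\dim V$ for every subspace $V$. Since $|\Omega|\le2\cdot2^K$, any subspaces $U,V$ satisfy
\begin{equation}
\label{eq:count}
U\perp V,\quad \dim U\ge2^K,\quad\dim V\ge2^K
\qquad\Longrightarrow\qquad U=V^\perp .
\end{equation}
Let $V_\cI$ be the span of the functions $f_S$, $S\subseteq\cI$, on $\Omega$. If $\cI$ is spanning, restriction to $\cC$ shows that $\dim V_\cI\ge2^K$. By conditional independence, $\langle f_S,1\rangle$ is the difference between the probabilities that the two models give to the event $\{Y_j\ge1\text{ for all }j\in S\}$, so it is zero. For disjoint $S,T$ this gives $\langle f_S,f_T\rangle=\langle f_{S\cup T},1\rangle=0$. Hence $V_\cA\perp V_\cB$, and in particular $V_\cA\perp1$.

For each $j\in\cA$, \eqref{eq:count} gives $V_\cA=V_\cB^\perp=V_{\cA\setminus\{j\}}$, and so
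\[
f_jV_\cA=f_jV_{\cA\setminus\{j\}}\subseteq V_\cA .
\]
As $V_\cA$ is spanned by products of these $f_j$, it is closed under multiplication. Then $\langle g,h\rangle=\langle gh,1\rangle=0$ for all $g,h\in V_\cA$, and \eqref{eq:count} gives
\[
V_\cA=V_\cA^\perp\supseteq V_\cB .
\]
Thus $V_\cA$ contains every coordinate of $\bff=(f_1,\ldots,f_J)$, and hence every polynomial in $\bff$. For $\bx\in\bff(\Omega)$, the indicator of $\{\bff=\bx\}$ is such a polynomial, namely $\prod_{\by\in\bff(\Omega)\setminus\{\bx\}}\|\bff-\by\|^2/\|\bx-\by\|^2$. Its orthogonality to $1$ says that $\bff(\balpha)$ and $\bar\bff(\bar\balpha)$ equal $\bx$ with the same probability. By \eqref{eq:f}, applying $\Phi^{-1}$ to each coordinate proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:sort}
If $\vartheta$ satisfies $(D)$, then $\vartheta$ is identifiable.
\end{lemma}

\begin{proof}
The $f_S$ span all functions on $\cC$ and depend on $\ba$ only through $\bmu(\ba)$, so $\bmu$ is injective. The support $\cM=\bmu(\cC)$ of $\bmu(\balpha)$ therefore has $2^K$ points. By Lemma~\ref{lem:count}, $\bar\bmu$ is also injective with range $\cM$.

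Order $\mathbb R^J$ lexicographically. This total order is preserved by translation, and nonnegative vectors are at least $\bzero$. Let $\bd_1,\ldots,\bd_K$ be the columns of $\bDelta$ in increasing order. Then $\bbeta_0=\min\cM$ and, for $k=1,\ldots,K$,
\begin{equation}
\label{eq:greedy}
\bbeta_0+\bd_k=\min\Bigl(\cM\setminus\Bigl\{\bbeta_0+\sum_{h\in H}\bd_h:\ H\subseteq\{1,\ldots,k-1\}\Bigr\}\Bigr).
\end{equation}
Indeed, $\bbeta_0+\bd_k$ is not removed, by injectivity, and every remaining point includes a summand $\bd_h$ with $h\ge k$. The same recursion holds for $\bar\vartheta$. Hence $\bar\bbeta_0=\bbeta_0$, and $\bar\bDelta$ has the same columns as $\bDelta$. Each column is nonzero by injectivity, so the item group that supports it determines its block. After relabeling $\bar\vartheta$ within blocks, we thus have $\bar\bDelta=\bDelta$ and $\bar\bcq=\bcq$.

Now $\bar\bmu=\bmu$ is injective, so by Lemma~\ref{lem:count} the two profile distributions agree at every $\bcz_i$. Their exogenous margins give $\bar\bpi^{(2)}=\bpi^{(2)}$. By $(A4)$ we may condition on any exogenous profile $\ba^{(2)}$, and \eqref{eq:logit} yields
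\[
(\bar\blambda_k-\blambda_k)^\top\bcz_i+(\bar\bgamma_k-\bgamma_k)^\top\ba^{(2)}=0
\qquad\text{for all } i,\ k\text{ and }\ba^{(2)}.
\]
Taking $\ba^{(2)}=\bzero$ gives $\bar\blambda=\blambda$ by $(A3)$, and taking unit vectors then gives $\bar\bgamma=\bgamma$.
\end{proof}

Both propositions use the same partition of the items. Note that $(A5)$ implies $(A5')$, with identity matrices as $\bcq_d^{[1]}$ and $\bcq_d^{[2]}$, because an item that distinguishes the profiles $\bzero$ and $\be_k$ must require attribute $k$. Under $(A5')$, let $\cB$ consist of the items of $\bcq_1^{[2]}$ and $\bcq_2^{[2]}$, and let $\cA$ consist of all other items.

Call distinct items $j_1,\ldots,j_K$ a \emph{matching} if $j_k$ requires attribute $k$ for each $k$. The set $\cB$ is a matching, and the items of $\bcq_1^{[1]}$ and $\bcq_2^{[1]}$ form a matching in $\cA$. If one of the latter is deleted, an item of $\bcq_1^*$ or $\bcq_2^*$ that requires the same attribute can take its place. So each set named in $(D)$ contains a matching, and it suffices to show that these matchings are spanning.

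\subsection{Proof of Proposition 1}

\begin{proof}
Under $(A5)$ or its weakened form, each of these matchings consists of pure items, except possibly for one item $j_\ell$. Fix $\bb\in\cC$, let $\bb^k$ be $\bb$ with its $k$th coordinate flipped, and put
\begin{equation}
\label{eq:product}
g(\ba)=\prod_{k=1}^K\bigl\{f_{j_k}(\ba)-f_{j_k}(\bb^k)\bigr\}.
\end{equation}
This is a linear combination of the $f_S$ with $S\subseteq\{j_1,\ldots,j_K\}$. If $a_k\ne b_k$ for some $k\ne\ell$, the $k$th factor vanishes because $j_k$ is pure. At $\ba=\bb^\ell$ the $\ell$th factor vanishes. At the only remaining profile, $\ba=\bb$, no factor vanishes, because $\delta_{j_kk}>0$ and $\Phi$ is strictly increasing. So $g$ is a nonzero multiple of the indicator of $\bb$. As $\bb$ was arbitrary, the matching is spanning. Thus $(D)$ holds, and Lemma~\ref{lem:sort} applies.
\end{proof}

\subsection{Proof of Proposition 2}

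\begin{proof}
Fix $\bcq$. A matching $j_1,\ldots,j_K$ is spanning exactly when the $2^K\times2^K$ matrix with entries $f_S(\ba)$, for $S\subseteq\{j_1,\ldots,j_K\}$ and $\ba\in\cC$, has nonzero determinant. Let the intercepts and the loadings with $q_{jk}=1$ range over all real values. The determinant is a real analytic function of them, because $\Phi$ is real analytic. It is nonzero when every $\delta_{j_kk}$ is $1$ and all other loadings are $0$, since the matched items are then pure and \eqref{eq:product} applies. A real analytic function on $\mathbb R^m$ that is not identically zero has a zero set of Lebesgue measure zero \citep{mityagin2020}. There are finitely many matchings, so $(D)$ holds outside a null set of intercepts and positive loadings, whatever the values of $(\bpi^{(2)},\bgamma,\blambda)$. Lemma~\ref{lem:sort} completes the proof.
\end{proof}

\end{document}
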